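\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Yb}{\mathbb{Y}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Elicitation with Mini-Batch Losses:\\
Exact Frontiers for Distortion Risk Measures and Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
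\maketitle

\begin{abstract}
A statistic can be learned by loss minimization if it is a function of a $d$-dimensional report that minimizes an expected loss on a batch of $N$ independent observations. Lower bounds on the pair $(d,N)$ were known when $d=1$ or $N=1$, and the general case was left open by Casalaina-Martin, Frongillo, Morgan, and Waggoner (2017). We prove that, whatever the loss, a continuously differentiable report is constant on semialgebraic surfaces of codimension at most $d$ that are governed by boundedly many mini-batch expectations. With this tool we find all feasible pairs $(d,N)$ for every distortion risk measure. For a spectral measure, a pair is feasible exactly when the distortion is a spline of degree at most $N$ with at most $d-1$ knots. The matching loss is assembled from mini-batch risk measures. We also show that the Shannon entropy on $M$ outcomes requires $d=M-1$ for every batch size.
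\end{abstract}

\section{Introduction}

We consider an unknown distribution $P$ on an outcome space $\Yb$ and a real statistic $T(P)$, such as a risk measure or an entropy. A learner issues a report $r\in\Rb^d$ and pays a loss $\ell(r,Y^{1:N})$, where $Y^{1:N}=(Y^1,\dots,Y^N)$ are independent observations from $P$. We want to design the loss so that $T(P)$ can be read off the report with the smallest expected loss. In regression, $P$ is the conditional law of the response, $d$ is the number of outputs of the model, and $N$ is the number of responses collected per input. The minimal pairs $(d,N)$ for which such a loss exists form the \emph{elicitation frontier} of $T$. For example, the variance can be obtained from two reports and one observation, or from one report and two observations.

The frontier was introduced by Casalaina-Martin, Frongillo, Morgan, and Waggoner \cite{CFMW}. They used real algebraic geometry to bound $N$ from below when $d=1$, and they left open the problem of lower bounds for $d\ge2$. We solve this problem for continuously differentiable reports, and we obtain exact frontiers in two basic cases.

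There are three obstacles. The auxiliary coordinates of the report are arbitrary, so a lower bound cannot be deduced from the shape of the level sets of $T$ alone. Next, the single-observation theory rests on the convexity of the level sets of the report, which is lost when $N\ge2$. Finally, a loss on several observations may be discontinuous in the report, or have a singular Hessian at every minimizer, so first-order conditions cannot be relied upon. We deal with all three by a structure theorem that places no continuity or smoothness requirement on the loss.

Elicitation from one observation was developed in \cite{Osband,LPS,Gneiting}. The Average Value at Risk (AVaR, or expected shortfall) is not elicitable \cite{Weber,Gneiting}. The mean is the only elicitable spectral risk measure \cite{Ziegel}, and among distortion measures one gains essentially only the quantiles \cite{KouPeng,WangZiegel}. Fissler and Ziegel elicit a mixture of $k$ AVaRs together with $k$ quantiles \cite{FZ16}, and the Range Value at Risk together with two quantiles \cite{FZ21}. Frongillo and Kash \cite{FK} bound the dimension of identifiable reports from below, in particular for such mixtures and for the entropy. All these results concern $N=1$.

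That an expected loss on $N$ observations is a polynomial of degree $N$ in $P$ is the starting point of \cite{CFMW}, and it goes back to the theory of unbiased estimation \cite{Halmos}. Regression with such losses is studied in \cite{FMMW}, and coherent risk estimators on samples of fixed size in \cite{ACJP}. We know of no earlier lower bound that covers arbitrary auxiliary reports with $d\ge2$ and $N\ge2$.

Our approach comes from the work of Ruszczy\'nski and Zhang \cite{RZ} on risk-averse reinforcement learning. Building on \cite{DR}, they treat the expected risk of a small batch as a risk measure in its own right, and they use its unbiased estimate as a regression target. They also describe a nonlinear transition risk by a few basic patterns. We apply the first device separately on layers between quantiles. We then show that, for distortion measures, no other loss can use fewer reports or fewer observations.

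Section~\ref{s:background} recalls the definitions and the mini-batch construction. Section~\ref{s:patterns} introduces pattern surfaces, which take over the role of convex level sets. Section~\ref{s:method} presents the layered loss and the structure theorem. In Section~\ref{s:distortion} we determine the frontier of every distortion risk measure: it is either empty or a single point, so reports and observations cannot be traded for each other. In Section~\ref{s:entropy} we show that additional observations are of no help for the Shannon entropy. The lower bounds are proved in the Appendix.

\section{Elicitation and mini-batch risk measures}
\label{s:background}

\subsection{Elicitation from several observations}

Let $\Pc$ be a convex set of probability measures on $\Yb$. A map $\Gamma:\Pc\to\Rb^d$ is \emph{elicitable from $N$ observations} if there are a set $\Rc\supset\Gamma(\Pc)$ and a function $\ell:\Rc\times\Yb^N\to\Rb$ such that, for every $P\in\Pc$, all functions $\ell(r,\cdot)$ are $P^N$-integrable and $\Gamma(P)$ is the unique minimizer of
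\[
L(r,P)=\Eb_{Y^{1:N}\sim P^N}\big[\ell(r,Y^{1:N})\big],\qquad r\in\Rc .
\]

Some restriction on $\Gamma$ is needed to make the dimension meaningful. Otherwise, one could elicit the whole distribution by a proper scoring rule and encode it in the digits of one number. An \emph{affine family} is an affine map $u\mapsto P_u$ from a nonempty open convex set $U\subset\Rb^n$ into $\Pc$. We call $\Gamma$ \emph{regular} if $u\mapsto\Gamma(P_u)$ is of class $C^1$ for every affine family.

\begin{definition}
\label{d:dim}
{\rm For $T:\Pc\to\Rb$, let $d_N(T)$ be the least $d$ such that $T=\psi\circ\Gamma$, where $\Gamma:\Pc\to\Rb^d$ is regular and elicitable from $N$ observations, and $\psi$ is an arbitrary function. If there is no such $d$, we set $d_N(T)=\infty$. The \emph{frontier} of $T$ consists of the minimal pairs $(d,N)$ with $d\ge d_N(T)$.}
\end{definition}

The literature often assumes instead that $\Gamma$ is \emph{identifiable}, that is, each level set has the form $\{P:\Eb_{P^N}[V(Y^{1:N})]=0\}$ for an integrable vector function $V$. Our theorems remain true if ``regular'' is taken to mean identifiable and continuous on affine families; see Remark~\ref{r:identifiable}.

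On an affine family, $u\mapsto L(r,P_u)$ is a polynomial of degree at most $N$. To see this, write $P_u$ as an affine combination of the measures at the vertices of a simplex in $U$, and expand $P_u^N$. All terms are finite, because each vertex measure is dominated by a multiple of the measure at the barycenter.

\subsection{Distortion risk measures}

Whenever we discuss risk measures, $\Yb=[0,1]$ and $\Pc$ is the set of distributions with a continuous, strictly positive density. Lower bounds for this class carry over to all larger ones. We write $S_P(t)=P(Y>t)$ and $q_\alpha(P)=S_P^{-1}(\alpha)$.

A \emph{distortion} is a nondecreasing function $g:[0,1]\to[0,1]$ that is continuous at $0$ and $1$, with $g(0)=0$ and $g(1)=1$. It defines the risk measure
\begin{equation}
\label{rho}
\rho_g(P)=\int_0^1 g\big(S_P(t)\big)\dd t=\int_0^1 q_\alpha(P)\dd g(\alpha).
\end{equation}
Concave distortions give the \emph{spectral} measures, which are coherent \cite{Acerbi}. The main example is AVaR, with $g(w)=\min\{w/\alpha,1\}$.

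On an affine family, the implicit function theorem shows that $q_\alpha(P_u)$ has a gradient in $u$ which is continuous and locally bounded uniformly in $\alpha$. Hence the quantiles and all measures $\rho_g$ are regular.

\subsection{Mini-batch estimates}

The mini-batch version of a base risk measure is its expected value at the empirical distribution of the batch \cite{DR,RZ}. Let $\nu_t=\#\{i:Y^i>t\}$. For a base measure of the form \eqref{rho} with a function $h$, the empirical risk is $\int_0^1h(\nu_t/N)\dd t$. Since $\nu_t$ is binomial, its expectation is $\rho_g(P)$, where $g$ is the $N$th Bernstein polynomial of $h$. The worst case over the batch, for instance, gives $g(w)=1-(1-w)^N$; see also \cite{ChernyMadan}.

We need a signed and truncated form of this identity. Every polynomial $\pi$ of degree at most $N$ can be written as $\pi(w)=\sum_{i=0}^N\beta_i\binom Ni w^i(1-w)^{N-i}$. For $z\in[0,1]$ we then have
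\begin{equation}
\label{layer}
\Psi_\pi(z,Y^{1:N})=\int_0^z\beta_{\nu_t}\dd t,
\qquad
\Eb\big[\Psi_\pi(z,Y^{1:N})\big]=\int_0^z\pi\big(S_P(t)\big)\dd t .
\end{equation}
The statistic $\Psi_\pi$ is computed by sorting the batch.

\section{Pattern surfaces}
\label{s:patterns}

If an affine family is injective, each coordinate of $u$ is the expectation of a function of one observation. Every polynomial in $u$ of degree at most $N$ is then the expectation of a statistic of the batch. Borrowing a word from \cite{RZ}, we call such polynomials \emph{patterns}. Recall that a set is semialgebraic if it is a finite union of sets given by finitely many polynomial equations and inequalities, and that a map is semialgebraic if its graph is.

\begin{definition}
\label{d:surface}
{\rm A set $F\subset\Rb^n$ is an \emph{$(N,s)$-pattern surface of codimension $c$} if the coordinates can be split as $u=(x,\tau)\in\Rb^{n-c}\times\Rb^c$ so that
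\[
F=\big\{(x,a(x)):x\in X\big\},\qquad a=A\circ\kappa .
\]
Here $X$ is an open ball, $\kappa:\Rb^{n-c}\to\Rb^s$ is a polynomial map of degree at most $N$, and $A$ is a semialgebraic $C^1$ map on a $C^1$ submanifold of $\Rb^s$ containing $\kappa(X)$. For $c=0$ the surface is an open ball, and for $c=n$ it is a point.}
\end{definition}

We shall use two consequences. First, $a$ is semialgebraic and of class $C^1$. Second, the normal vectors of $F$ are $(-Da(x)^\top\mu,\mu)$, $\mu\in\Rb^c$, and $Da$ factors through $D\kappa$. Thus, if a $C^1$ function $\Phi$ is constant on $F$, then at each point $u=(x,\tau)$ of $F$,
\begin{equation}
\label{normal}
\nabla\Phi(u)=\big(D\kappa(x)^\top\lambda,\ \mu\big)\quad\text{for some }\lambda\in\Rb^s,\ \mu\in\Rb^c .
\end{equation}
This is a strong restriction when $n$ is much larger than $s$.

\section{The method}
\label{s:method}

\subsection{The layered mini-batch loss}

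For a distortion $g$, let $K_N(g)$ be the set of all $\alpha\in(0,1)$ having no neighborhood on which $g$ is a polynomial of degree at most $N$. Suppose that $K_N(g)=\{\alpha_1,\dots,\alpha_k\}$ is finite, possibly empty. We call its elements \emph{knots}. Between consecutive knots $g$ is a polynomial, and so, away from the knots,
\[
g(w)=\pi_0(w)+\sum_{j=1}^k\big(c_j+\pi_j(w)\big)\one\{w>\alpha_j\},
\]
where all $\pi_j$ have degree at most $N$ and $\pi_j(\alpha_j)=0$ for $j\ge1$. We call $g$ a \emph{step function} if it has this form with all $\pi_j=0$.

Let $B=\sum_{j=0}^k\max_{[0,1]}|\pi_j|$ and $C=1+B\max_j\max_{[0,1]}|\pi_j'|$. For a report $(z,v)\in[0,1]^k\times[-B,B]$, with the convention $z_0=1$, we define
\begin{equation}
\label{loss}
\ell\big((z,v),Y^{1:N}\big)=\frac{v^2}{2}-v\sum_{j=0}^k\Psi_{\pi_j}(z_j,Y^{1:N})
+C\sum_{j=1}^k\big[\alpha_jz_j+(Y^1-z_j)_+\big].
\end{equation}
The use of a dominant quantile loss follows Fissler and Ziegel \cite{FZ16,FZ21}. The mini-batch layers \eqref{layer} extend it from linear pieces to polynomial ones.

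\begin{proposition}
\label{p:upper}
The loss \eqref{loss} elicits the regular map with the components
\[
z_j^\star=q_{\alpha_j}(P),\quad j=1,\dots,k,\qquad v^\star=\rho_g(P)-\sum_{j=1}^kc_j\,q_{\alpha_j}(P).
\]
Hence $d_N(\rho_g)\le k+1$, and $d_N(\rho_g)\le k$ if $g$ is a step function.
\end{proposition}

\begin{proof}
Write $S=S_P$ and $L(z,v)$ for the expected loss. As $S(t)>\alpha_j$ exactly when $t<z_j^\star$, we have $v^\star=\sum_{j=0}^k\int_0^{z_j^\star}\pi_j(S(t))\dd t\in[-B,B]$. By \eqref{layer},
\[
L(z,v)-L(z^\star,v^\star)=\frac{(v-v^\star)^2}{2}+\sum_{j=1}^k\int_{z_j^\star}^{z_j}\Big[C\big(\alpha_j-S(t)\big)-v\,\pi_j\big(S(t)\big)\Big]\dd t .
\]
The sign of $\alpha_j-S(t)$ is that of $t-z_j^\star$, and $|v\,\pi_j(w)|\le(C-1)|\alpha_j-w|$. Therefore,
\begin{equation}
\label{excess}
L(z,v)-L(z^\star,v^\star)\ge\frac{(v-v^\star)^2}{2}+\sum_{j=1}^k\int_{z_j^\star}^{z_j}\big(\alpha_j-S(t)\big)\dd t ,
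\end{equation}
which is positive unless $(z,v)=(z^\star,v^\star)$. For a step function $B=0$, and the coordinate $v$ can be dropped.
\end{proof}

The loss is bounded and Lipschitz in the report. Inequality \eqref{excess} converts any excess risk bound for it into a bound on the estimation error.

\subsection{The mechanism of the lower bounds}

We first describe the argument informally. If $L(r,P_u)$ were smooth in $r$, with a nonsingular Hessian at the minimizer, a level set of $\Gamma$ would be given locally by the $d$ polynomial equations $\nabla_rL(r,P_u)=0$. This may fail. For an arbitrary positive function $\omega$, the loss $\omega(r)\prod_{i=1}^4(r-Y^i)$ has the expectation $\omega(r)(r-\Eb Y)^4$ and elicits the mean.

We therefore start from the level sets. Let $Z_r$ be the common zero set of all patterns that vanish on the level set of $r$. By comparing neighboring reports, we show that the expected loss at a fixed $u$ does not change when $r$ moves in such a way that $u$ stays in $Z_r$. If the sets $Z_r$ contained a family of curves transversal to the level sets, such a motion would lead from the optimal report to a different report with the same loss. This contradicts the uniqueness of the minimizer. Hence the position of the level set in a transversal slice is determined by the restrictions of the patterns to that slice. The slice has dimension at most $d$, so these restrictions are described by boundedly many coefficients.

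\begin{theorem}
\label{t:structure}
Let $\Gamma:\Pc\to\Rb^d$ be regular and elicitable from $N$ observations, and let $s=\binom{N+d}{d}^2$. For every affine family $(P_u)_{u\in U}$, the set $U$ contains an $(N,s)$-pattern surface of codimension at most $d$ on which $\Gamma(P_u)$ is constant.
\end{theorem}

Appendix~\ref{a:structure} contains the proof.

The theorem applies to any outcome space and any convex class $\Pc$. The number $s$ does not depend on the dimension of the family, which we may therefore choose as large as we like. To prove that $d_N(T)>d$, it is enough to find one family in which $T$ is constant on no such surface. This test involves neither the loss nor the auxiliary reports.

\section{Application to distortion risk measures}
\label{s:distortion}

\subsection{The frontier}

The layered loss turns out to be optimal in both parameters at once.

\begin{theorem}
\label{t:distortion}
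For every distortion $g$ and every $N\ge1$,
\[
d_N(\rho_g)=
\begin{cases}
|K_N(g)| & \text{if $g$ is a step function},\\
|K_N(g)|+1 & \text{otherwise},
\end{cases}
\]
where the value is $\infty$ if $K_N(g)$ is infinite.
\end{theorem}

The lower bound is proved in Appendix~\ref{a:distortion}. Thus each knot costs one report, and the highest degree of a polynomial piece is the number of observations required. Since $\rho_g$ is itself regular, we also obtain a statement that involves no regularity assumption.

\begin{corollary}
\label{c:direct}
The measure $\rho_g$ itself is elicitable from $N$ observations if and only if it is a quantile or $g$ is a polynomial of degree at most $N$.
\end{corollary}

\begin{proof}
If $\rho_g$ is elicitable, then $d_N(\rho_g)\le1$. By Theorem~\ref{t:distortion}, either $K_N(g)$ is empty or $g$ is a step function with one jump. In both cases the report in Proposition~\ref{p:upper} is $\rho_g$.
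\end{proof}

For $N=1$ this is the dichotomy between the mean and the quantiles found in \cite{KouPeng,WangZiegel}. For general $N$, by \eqref{layer}, a spectral measure is elicitable exactly when it is the expectation of a linear combination of the order statistics of the batch. In other words, it must be a mini-batch measure, with signed weights allowed.

\subsection{Examples}

Table~\ref{tab:frontier} lists some frontiers. No batch size makes AVaR elicitable, or saves one of the three reports needed for the Range Value at Risk. Conversely, the expected maximum of $m$ draws cannot be recovered from $m-1$ observations with any finite number of regular reports. The same holds for its mixtures with the mean, used in \cite{RZ}, as long as the maximum has positive weight. The last two measures in the table are out of reach for all finite $d$ and $N$.

\begin{table}[h]
\caption{Elicitation frontiers, for $0<\alpha<\beta<1$, $0<\theta<1$, $\gamma>0$, and an integer $m\ge1$}
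\label{tab:frontier}
\centering
\begin{tabular}{lll}
\toprule
\textbf{Risk measure} & \textbf{Distortion} $g(w)$ & \textbf{Frontier} $(d,N)$\\
\midrule
Value at Risk & $\one\{w>\alpha\}$ & $(1,1)$\\
Average Value at Risk & $\min\{w/\alpha,1\}$ & $(2,1)$\\
Range Value at Risk & $\min\{(w-\alpha)_+/(\beta-\alpha),1\}$ & $(3,1)$\\
Expected maximum of $m$ draws & $1-(1-w)^m$ & $(1,m)$\\
The same, drawn from the $\alpha$-tail & $1-(1-w/\alpha)_+^m$ & $(2,m)$\\
Proportional hazard & $w^\theta$ & empty\\
Exponential spectrum & $(1-e^{-\gamma w})/(1-e^{-\gamma})$ & empty\\
\bottomrule
\end{tabular}
\end{table}

\section{Application to measures of label uncertainty}
\label{s:entropy}

Now let $\Yb=\{1,\dots,M\}$, $M\ge2$, and let $\Pc$ be the set of strictly positive probability vectors $p$. This is the setting of classification with $N$ independent labels per input. The uncertainty of the label is commonly measured by the Shannon entropy or by a power sum,
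\[
H(p)=-\sum_{i=1}^Mp_i\ln p_i,\qquad T_m(p)=\sum_{i=1}^Mp_i^m .
\]
The power sum is equivalent to the R\'enyi entropy of order $m$.

With one label, both $H$ and $T_2$ require $M-1$ reports \cite{FK,CFMW}. With two labels, $T_2$ requires only one, because it is the probability that the labels agree \cite{CFMW}. It is natural to hope for some saving in the case of $H$ as well. There is none.

\begin{theorem}
\label{t:entropy}
{\rm(a)} For every $N\ge1$, we have $d_N(H)=M-1$.

{\rm(b)} Let $m\ge2$ be an integer. Then $d_N(T_m)=1$ for $N\ge m$, while $d_N(T_m)\ge(M/2)^{1/(2N)}-1$ for $N<m$.
\end{theorem}

The proof is in Appendix~\ref{a:entropy}. By part (a), a model that is to recover the conditional entropy exactly needs as many outputs as a model of the whole conditional distribution, however many labels are collected. By part (b), $m$ labels are necessary and sufficient for the number of outputs for $T_m$ to be independent of $M$. This was known for scalar reports \cite{CFMW}. We do not claim that the growth rate in (b) is sharp.

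\newpage
\appendix

\section{Level set analysis}
\label{a:structure}

We fix an affine family and write $\Gamma(u)$ for $\Gamma(P_u)$. Let $\Pi$ be the space of polynomials on $\Rb^n$ of degree at most $N$, with any norm. Let $c\le d$ be the largest rank of $D\Gamma$ on $U$. If $c=0$ or $c=n$, Theorem~\ref{t:structure} holds with a ball or a point. We assume from now on that $0<c<n$.

We use two standard facts about semialgebraic sets.
\begin{itemize}
\item[(S1)] A semialgebraic set in $\Rb^{s}\times\Rb^c$ is a finite union of semialgebraic $C^1$ submanifolds $\Cc$, called cells, with the following property. The projection $\Cc'$ of $\Cc$ to $\Rb^s$ is a $C^1$ submanifold, and for some $e\ge0$ there is a $C^1$ diffeomorphism $\Cc\to\Cc'\times(0,1)^e$ commuting with the projections to $\Cc'$. This is the $C^1$ cell decomposition \cite[Ch.~7, \S3]{vdD}.
\item[(S2)] A semialgebraic map does not increase dimension, and it preserves dimension if its fibers are finite \cite[Ch.~4, \S1]{vdD}.
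\end{itemize}

The first lemma straightens the level sets and replaces the expected losses by a bounded family.

\begin{lemma}
\label{l:chart}
There are a splitting $u=(x,\tau)$ of the coordinates, open balls $X\subset\Rb^{n-c}$ and $\Omega\subset\Rb^c$, and a bounded Lipschitz $C^1$ map $a:X\times\Omega\to\Rb^c$ with $\partial_ra$ invertible, such that each \emph{leaf}
\[
F_r=\{(x,a(x,r)):x\in X\},\qquad r\in\Omega,
\]
lies in $U$ and $\Gamma$ is constant on it. Moreover, there are a bounded family $(L_r)_{r\in\Omega}$ in $\Pi$ and a dense set $E\subset\Omega$ such that
\begin{equation}
\label{support}
L_r(u)\le L_{r'}(u)\qquad\text{for all }r,r'\in\Omega,\ u\in F_r,
\end{equation}
with strict inequality whenever $r'\in E$ and $r'\ne r$.
\end{lemma}

\begin{proof}
Choose $c$ components $\Gamma'$ of $\Gamma$ and $c$ coordinates $\tau$ for which $\partial_\tau\Gamma'$ is invertible at some point. The map $(x,\tau)\mapsto(x,\Gamma'(x,\tau))$ has a local $C^1$ inverse $(x,r)\mapsto(x,a(x,r))$. It is bounded and Lipschitz on a small product of balls $X\times\Omega$. In the coordinates $(x,r)$ we have $\Gamma'=r$, and the rank of $D\Gamma$ is at most $c$, so $\partial_x\Gamma=0$. Thus $\Gamma$ is constant on each leaf and takes different values on different leaves.

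Let $L_r^0\in\Pi$ be the expected loss of the report that is optimal on $F_r$, and set $L^{\min}(u)=L_r^0(u)$ for $u\in F_r$. Then $L^{\min}(u)<L^0_{r'}(u)$ for $u\in F_r$ and $r'\ne r$. By Baire's theorem, one of the sets $\{r:\|L_r^0\|\le j\}$, $j=1,2,\dots$, is dense in some ball. We replace $\Omega$ by that ball and let $E$ be the part of this set lying in it.

For $r\in E$, put $L_r=L_r^0$. For any other $r\in\Omega$, choose $r_i\to r$ in $E$ such that $L^0_{r_i}$ converges, and let $L_r$ be the limit. The family is bounded, and $L_r\ge L^{\min}$ on all leaves. For $r\notin E$, let $u=(x,a(x,r))$ and $u_i=(x,a(x,r_i))$. Then
\[
L_r(u)=\lim_iL^0_{r_i}(u_i)\le\lim_iL_r^0(u_i)=L^{\min}(u).
\]
Hence $L_r=L^{\min}$ on $F_r$ for every $r\in\Omega$, and both assertions about \eqref{support} follow.
\end{proof}

The conclusions of the lemma are preserved when $\Omega$ is replaced by a smaller ball. Define
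\[
I_r=\{V\in\Pi:V=0\text{ on }F_r\},\qquad Z_r=\{u\in\Rb^n:V(u)=0\text{ for all }V\in I_r\},
\]
and let $U_0$ be the union of the leaves, which is a bounded set.

\begin{lemma}
\label{l:increment}
After shrinking $\Omega$, the space $I_r$ has a basis that is a $C^1$ function of $r$, and there is a constant $C_1$ such that
\begin{equation}
\label{increment}
|L_{r'}(u)-L_r(u)|\le C_1\|r'-r\|\,\|L_{r'}-L_r\|\qquad\text{for all }r,r'\in\Omega,\ u\in Z_r\cap U_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta_u\in\Pi^*$ be the evaluation at $u$, and let $W_r$ be the span of $\{\delta_u:u\in F_r\}$. Then $I_r$ is the annihilator of $W_r$, and $u\in Z_r$ if and only if $\delta_u\in W_r$.

Take $r_0$ at which $\dim W_r$ is largest. Choose $x_1,\dots,x_h\in X$ such that the evaluations at the points $u_i(r)=(x_i,a(x_i,r))$ form a basis of $W_r$ for $r=r_0$. They remain independent on a closed ball around $r_0$, and by maximality they remain a basis there. The space $I_r$ is then the kernel of a $C^1$ matrix of full row rank, so it has a $C^1$ basis near $r_0$. We shrink $\Omega$ accordingly. For $u\in Z_r\cap U_0$ we have $\delta_u=\sum_i\lambda_i\delta_{u_i(r)}$, and by compactness the coefficients are bounded uniformly in $u$ and $r$.

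Let $\Delta=L_{r'}-L_r$. By \eqref{support}, $\Delta\ge0$ on $F_r$ and $\Delta\le0$ on $F_{r'}$. As $a$ is bounded and Lipschitz, there is a constant $C_0$ with
\[
0\le\Delta\big(u_i(r)\big)\le\Delta\big(u_i(r)\big)-\Delta\big(u_i(r')\big)\le C_0\|\Delta\|\,\|r'-r\| .
\]
Substituting this into $\Delta(u)=\sum_i\lambda_i\Delta(u_i(r))$ gives \eqref{increment}.
\end{proof}

The next lemma is where the uniqueness of the minimizer is used.

\begin{lemma}
\label{l:curve}
Let $r:[0,t_1]\to\Omega$ be a $C^1$ curve with $r(t_1)\in E$. If a point $u\in F_{r(0)}$ belongs to $Z_{r(t)}$ for all $t\in[0,t_1]$, then $r(t_1)=r(0)$.
\end{lemma}

\begin{proof}
Let $f(t)=L_{r(t)}(u)$. By \eqref{increment}, for some constant $C_2$,
\begin{equation}
\label{f-increment}
|f(t')-f(t)|\le C_2|t'-t|\,\|L_{r(t')}-L_{r(t)}\| .
\end{equation}
The family $(L_r)$ is bounded, so $f$ is Lipschitz. The set $\{(t,L_{r(t)}):t\in[0,t_1]\}$ lies in a separable metric space and has at most countably many isolated points. Hence, for all but countably many $t$, there are $t_i\to t$, $t_i\ne t$, with $L_{r(t_i)}\to L_{r(t)}$. If $f$ is differentiable at such a point $t$, then \eqref{f-increment} gives $f'(t)=0$. Thus $f'=0$ almost everywhere, and $f$ is constant. We obtain $L_{r(t_1)}(u)=L_{r(0)}(u)$, and the strict form of \eqref{support} forces $r(t_1)=r(0)$.
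\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:structure}]
\emph{Step 1: restriction to slices.} Let $V_1^r,V_2^r,\dots$ be the $C^1$ basis of $I_r$. The restrictions $V_i^r(x,\cdot)$ lie in the space of polynomials on $\Rb^c$ of degree at most $N$, whose dimension is $b=\binom{N+c}{c}$. Choose a point of $X\times\Omega$ at which their span has the largest dimension, and select at most $b$ of them that form a basis of this span. By maximality, the selected ones remain a basis of the span for all $(x,r)$ in a product of smaller balls $X'\times\Omega'$.

Add zero polynomials to obtain exactly $b$ of them, and let $\kappa(x,r)\in\Rb^{b^2}$ be the list of their coefficients. The map $\kappa$ is $C^1$, and for fixed $r$ it is a polynomial in $x$ of degree at most $N$. Let $\Zc\subset\Rb^{b^2}\times\Rb^c$ be the algebraic set of pairs $(\xi,\tau)$ such that all $b$ polynomials with the coefficients $\xi$ vanish at $\tau$. For $(x,r)\in X'\times\Omega'$,
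\begin{equation}
\label{slice}
(\kappa(x,r),\tau)\in\Zc\quad\Longleftrightarrow\quad(x,\tau)\in Z_r .
\end{equation}
In particular, the $C^1$ map $\Theta(x,r)=(\kappa(x,r),a(x,r))$ takes values in $\Zc$.

\emph{Step 2: choice of a cell.} Decompose $\Zc$ as in (S1). The cells are locally closed, so their preimages under $\Theta$ form a finite cover of $X'\times\Omega'$ by locally closed sets. One of these is dense in some open set and, being locally closed, has an interior point. After shrinking $X'$ and $\Omega'$, we may assume that $\Theta$ takes values in a single cell $\Cc\cong\Cc'\times(0,1)^e$.

If $e=0$, then $\Cc$ is the graph of a semialgebraic $C^1$ map $A:\Cc'\to\Rb^c$, and $a(x,r)=A(\kappa(x,r))$. For any $r\in\Omega'$, the part of $F_r$ over $X'$ is then an $(N,b^2)$-pattern surface of codimension $c$. As $b^2\le s$, we obtain the theorem by padding $\kappa$ with zeros.

\emph{Step 3: the case $e>0$ is impossible.} Fix $x_0\in X'$ and $r_1\in E\cap\Omega'$. Moving $\Theta(x_0,r)$ along one coordinate of $(0,1)^e$, we obtain a $C^1$ map $\eta(r,t)\in\Rb^c$, defined near $(r_1,0)$, such that
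\[
\eta(r,0)=a(x_0,r),\qquad\big(\kappa(x_0,r),\eta(r,t)\big)\in\Cc,\qquad\eta(r_1,t)\ne\eta(r_1,0)\ \text{ for }t\ne0 .
\]
Since $\partial_ra$ is invertible, the map $(r,t)\mapsto(\eta(r,t),t)$ is a local $C^1$ diffeomorphism at $(r_1,0)$. Take a small $t_1>0$ and put $\tau_1=\eta(r_1,t_1)$. The inverse map provides a $C^1$ curve $r(t)\in\Omega'$, $t\in[0,t_1]$, with $\eta(r(t),t)=\tau_1$ and $r(t_1)=r_1$.

By \eqref{slice}, the point $u=(x_0,\tau_1)$ belongs to every $Z_{r(t)}$. It lies on $F_{r(0)}$, because $\tau_1=a(x_0,r(0))$. Lemma~\ref{l:curve} gives $r(0)=r_1$. Then $\eta(r_1,t_1)=\tau_1=\eta(r_1,0)$, a contradiction.
\end{proof}

\begin{remark}
\label{r:identifiable}
Suppose that $\Gamma$ is identifiable and only continuous on affine families. By the Hurewicz theorem on dimension-lowering maps \cite[Thm.~VI~7]{HW}, a continuous map from a closed $n$-ball to $\Rb^d$ has a fiber of dimension at least $n-d$. So some level set, which is the common zero set in $U$ of finitely many elements of $\Pi$, has dimension at least $n-d$. Near a suitable point of a cell of largest dimension, it coincides with a $C^1$ graph $\tau=a(x)$ of codimension $c\le d$. Steps 1 and 2 apply to these polynomials, without the parameter $r$. The case $e>0$ is excluded because $a(x)$ is an isolated zero in its slice. Thus Theorem~\ref{t:structure} and our lower bounds hold under this convention too. So do the upper bounds, since all reports that we construct are identifiable.
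\end{remark}

\section{Analysis of distortion risk measures}
\label{a:distortion}

We use perturbations of the uniform distribution. Given $b_1,\dots,b_n\in C_c^\infty(0,1)$, let $G_u(w)=w+\sum_iu_ib_i(w)$. For $u$ in a small ball $U$ around $0$, this is an increasing diffeomorphism of $[0,1]$, and the formula $S_{P_u}(t)=G_u(1-t)$ defines an affine family in $\Pc$. We have
\begin{equation}
\label{Phi}
\Phi(u):=\rho_g(P_u)=\int_0^1g\big(G_u(w)\big)\dd w=\int_0^1g(w)\,(G_u^{-1})'(w)\dd w .
\end{equation}
The last expression shows that $\Phi$ is of class $C^\infty$, however rough $g$ may be. For $l\ge1$,
\begin{equation}
\label{derivatives}
\partial_{i_1}\cdots\partial_{i_l}\Phi(0)=\big\langle g^{(l)},\,b_{i_1}\cdots b_{i_l}\big\rangle,
\end{equation}
where $g^{(l)}$ is the distributional derivative. Indeed, this is clear for smooth $g$, and both sides are continuous in $g\in L^1$.

The first lemma serves to exclude polynomial pieces of high degree.

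\begin{lemma}
\label{l:diagonal}
Let $\varphi_1,\dots,\varphi_h$ be univariate polynomials of degree at least $N$, and let $\kappa:\Rb^h\to\Rb^s$ be a polynomial map of degree at most $N$. Suppose that for every $x$ in an open ball there is $\lambda\in\Rb^s$ with
\begin{equation}
\label{lagrange}
\varphi_i(x_i)=\sum_{l=1}^s\lambda_l\,\partial_i\kappa_l(x),\qquad i=1,\dots,h .
\end{equation}
Then $h\le s$.
\end{lemma}

\begin{proof}
Fix $\lambda$. The right-hand sides have degree at most $N-1$. Hence, on the solution set of \eqref{lagrange}, any monomial divisible by $x_i^{\deg\varphi_i}$ equals a polynomial of lower total degree. By induction, the polynomial functions on this set are spanned by finitely many monomials, so the set is finite. By (S2), the semialgebraic set of all solutions $(x,\lambda)$ has dimension at most $s$. Its projection to $\Rb^h$ contains a ball, and thus $h\le s$.
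\end{proof}

The second lemma shows that a nonpolynomial piece makes the gradient of $\Phi$ move in many directions. It rests on the classical link between finite-dimensional spaces of translates and linear differential equations, which also appears in \cite{Rowland}.

\begin{lemma}
\label{l:block}
Let $J\subset(0,1)$ be an open interval containing a point $\alpha$ near which $g$ is not a polynomial of any degree. For every $R\ge1$ there are $b_1,\dots,b_{R+2}\in C_c^\infty(J)$ and a neighborhood of $0$ in $\Rb^{R+2}$ with the following property. If $u$ runs over any nonempty relatively open subset of a plane parallel to the first two coordinate axes, within this neighborhood, then the vectors $\nabla\Phi(u)$ span a space of dimension at least $R$.
\end{lemma}

\begin{proof}
Choose $\chi\in C_c^\infty(J)$ equal to $1$ on an open interval $J'\ni\alpha$, and set $b_1(w)=\chi(w)$ and $b_2(w)=w\chi(w)$.

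We claim that the distributions $w^ig^{(l+1)}$, $0\le i\le l$, $l\ge0$, span an infinite-dimensional space on $J'$. If not, then $g',g'',\dots$ are linearly dependent. Thus $g$ solves a nontrivial linear differential equation with constant coefficients and is analytic on $J'$ (it equals an analytic function almost everywhere, and hence everywhere by monotonicity). As $g$ is not a polynomial, no derivative $g^{(l+1)}$ vanishes identically. The $l+1$ functions $w^ig^{(l+1)}$, $0\le i\le l$, are then independent for every $l$, a contradiction.

Select $R$ independent distributions from this list, and choose $b_3,\dots,b_{R+2}\in C_c^\infty(J')$ dual to them. Let $\sigma(u)=(\partial_3\Phi(u),\dots,\partial_{R+2}\Phi(u))$. By \eqref{derivatives},
\[
\partial_1^{\,l-i}\partial_2^{\,i}\,\partial_j\Phi(0)=\big\langle w^ig^{(l+1)},b_j\big\rangle,\qquad j\ge3 .
\]
So the $R$ vectors $\partial_1^{\,l-i}\partial_2^{\,i}\sigma(u)$, taken for the selected pairs $(i,l)$, form a basis of $\Rb^R$ at $u=0$, and hence in a neighborhood of $0$. If $\sigma$ stayed in a proper subspace on an open piece of one of the planes, these derivatives would lie in that subspace too, which is impossible.
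\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:distortion}]
The upper bound is Proposition~\ref{p:upper}. Suppose that $\rho_g=\psi\circ\Gamma$, where $\Gamma:\Pc\to\Rb^d$ is regular and elicitable from $N$ observations, and let $s=\binom{N+d}{d}^2$. For any family \eqref{Phi}, Theorem~\ref{t:structure} provides an $(N,s)$-pattern surface $F\subset U$ of codimension $c\le d$ on which $\Phi$ is constant.

\emph{Step 1: $g$ has no polynomial piece of degree $m>N$.} Suppose that it has one, on an open interval $J$. Take $n=d+s+1$ nonzero functions $b_i\ge0$ in $C_c^\infty(J)$ with disjoint supports. Since $G_u$ maps $J$ onto itself, $\Phi$ is a sum of univariate polynomials in $u_1,\dots,u_n$. Each has degree exactly $m$, because $\int b_i^m>0$. Thus $\partial_i\Phi(u)=\varphi_i(u_i)$ with $\deg\varphi_i=m-1\ge N$. By \eqref{normal} and Lemma~\ref{l:diagonal}, $n-c\le s$, contrary to the choice of $n$.

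It follows that $g$ is not a polynomial of any degree near any point of $K_N(g)$.

\emph{Step 2: the test family.} Take any finite set of $k\ge0$ points of $K_N(g)$, and disjoint open intervals $J_1,\dots,J_k$ around them. On each $J_j$ take the functions from Lemma~\ref{l:block}, with
\[
R=1+d+s\binom{N+d+1}{d+2}.
\]
We call the corresponding coordinates of $u$ the $j$th \emph{block}.

If $K_N(g)$ is finite, we take all its points. If, in addition, $g$ is not a step function, then $g'>0$ on some closed interval between the knots. In that case we choose the $J_j$ disjoint from this interval, and we add one coordinate $u_0$ with a nonzero function $b_0\ge0$ supported in it. Then $\partial_0\Phi(0)>0$.

We make $U$ so small that Lemma~\ref{l:block} applies to every block and, if $u_0$ is present, $\partial_0\Phi>0$ on $U$. Because the supports are disjoint, the first integral in \eqref{Phi} shows that the part of $\nabla\Phi$ in a block depends only on the coordinates of that block.

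\emph{Step 3: each block carries a normal vector.} Fix $u^\star\in F$ and $j\in\{1,\dots,k\}$. We claim that $F$ has a nonzero normal vector at $u^\star$ supported in block $j$.

Suppose not. The normal space is the row space of the Jacobian of $(x,\tau)\mapsto\tau-a(x)$, which has $c$ independent rows. By assumption, the rows remain independent when the columns of block $j$ are deleted. So there are $c$ coordinates outside block $j$ whose columns are independent. Let $Q$ be the affine space through $u^\star$ in which only these $c$ coordinates and the first two coordinates of block $j$ vary. By the implicit function theorem, the latter two coordinates cover an open set as $u$ runs over $F\cap Q$. By Lemma~\ref{l:block}, the vectors $\nabla\Phi(u)$, $u\in F\cap Q$, span a space of dimension at least $R$.

On the other hand, by \eqref{normal} these vectors lie in the sum of $\{0\}\times\Rb^c$ and the span of the vectors $(\nabla\kappa_l(x),0)$, where $l\le s$ and $(x,\tau)\in Q$. On $Q$, each $\nabla\kappa_l$ is a vector polynomial of degree at most $N-1$ in $c+2$ variables. Its values lie in the span of its $\binom{N+c+1}{c+2}$ coefficient vectors. The total dimension is at most
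\[
c+s\binom{N+c+1}{c+2}\le R-1 .
\]
This contradiction proves the claim.

\emph{Step 4: counting.} The $k$ normal vectors from Step 3 have disjoint supports, so $d\ge c\ge k$. This proves the theorem for step functions. It also proves it when $K_N(g)$ is infinite, since $k$ is then arbitrary. In the remaining case, $\nabla\Phi(u^\star)$ is one more normal vector. Its coordinate $\partial_0\Phi(u^\star)$ is nonzero, so it is independent of the others, and $d\ge k+1$.
\end{proof}

\section{Analysis of the entropy and the power sums}
\label{a:entropy}

Blakaj and Wolf \cite{BW} used the branching of the logarithm to show that level sets of the entropy are not semialgebraic. We need the stronger fact that they contain no semialgebraic arc, and we prove it by an argument of the same kind.

\begin{lemma}
\label{l:arc}
Let $t\mapsto p(t)$ be a semialgebraic $C^1$ curve of strictly positive probability vectors, defined on an open interval, with $p'(t)\ne0$. Then $H(p(t))$ is not constant.
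\end{lemma}

\begin{proof}
Suppose that it is. A semialgebraic function of one variable is algebraic and analytic away from finitely many points. Choose $t_0$ near which all $p_i$ are analytic. The field $\Cb(t,p_1,\dots,p_M)$ generated by their germs is a finite extension of $\Cb(t)$. Hence there is a compact connected Riemann surface $\Sigma$, containing a copy of a complex disc around $t_0$, to which all $p_i$ extend as nonzero meromorphic functions.

The identity $\sum_ip_i\ln p_i=\mathrm{const}$ persists under analytic continuation along any path that avoids the finitely many zeros and poles. Let $\zeta$ be one of these points, and let $o_i(\zeta)$ be the order of $p_i$ there. Continue the identity to a punctured disc around $\zeta$, and then once around $\zeta$. Each $\ln p_i$ increases by $2\pi\sqrt{-1}\,o_i(\zeta)$. Subtracting the two identities, we find that $\sum_io_i(\zeta)p_i$ vanishes near $\zeta$, and therefore on all of $\Sigma$. Differentiating at $t_0$, with the real vector $v=p'(t_0)$, we obtain
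\[
\sum_{i=1}^Mo_i(\zeta)\,v_i=0\qquad\text{for every such }\zeta .
\]

The function $f=\sum_iv_i\ln|p_i|$ is harmonic away from the zeros and poles. By the last display, its logarithmic singularities cancel. Thus $f$ extends to a harmonic function on the compact surface $\Sigma$ and is constant. However, its derivative along the real axis at $t_0$ equals $\sum_iv_i^2/p_i(t_0)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:entropy}]
We use the affine family with $u=(p_1,\dots,p_{M-1})$.

(a) The quadratic scoring rule elicits $u$ from one observation, so $d_N(H)\le M-1$. If $d_N(H)\le M-2$, then by Theorem~\ref{t:structure} the entropy is constant on a pattern surface of dimension at least one. Restricting $x$ to a segment, we obtain a curve excluded by Lemma~\ref{l:arc}.

(b) Since $T_m$ is not constant, $d=d_N(T_m)\ge1$. For $N\ge m$, the loss $\big(r-\one\{Y^1=\dots=Y^m\}\big)^2$ elicits $T_m$, as observed in \cite{CFMW}.

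Let $N<m$, and take the surface provided by Theorem~\ref{t:structure}. We have $\partial_iT_m=m(u_i^{m-1}-p_M^{m-1})$. By \eqref{normal}, the vector $(mx_i^{m-1})_i$ is a linear combination of the gradients of $\kappa_1,\dots,\kappa_s$ and of the additional pattern $\sum_ix_i$. Lemma~\ref{l:diagonal} gives $M-1-c\le s+1$. As $\binom{N+d}{d}\le(d+1)^N$, we conclude that
\[
M\le d+2+(d+1)^{2N}\le2(d+1)^{2N},
\]
which is the required bound.
\end{proof}

\end{document}
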